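\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\rn}[1]{\|#1\|_{\mathrm{row}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{The Limits of One-Step Learning for a Markov Process\\ that Randomly Resets to the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the past influence model of Senthil and Chatterjee, a Markov process on a graph occasionally evolves from its state $d$ steps ago. Their greedy algorithm learns the graph when the fraction of such resets vanishes, and they leave constant reset probabilities open. Like most algorithms for this task, it is a \emph{one-step learner}: it only counts how often each present state is followed by each next value of a single node. We show that for every $d\ge2$ and every reset probability in $(0,1)$, a directed line has exactly the same limiting frequencies as a reset-free ring with a pendant node. No one-step learner that lacks the reset probability is consistent on both. If the reset probability is at most $q$ and the total influence on each node is at most $\rho<1$, the weakest edge that one-step learners can recover has weight of order $\rho^{d+1}\min\{q,1/d\}$. The matching algorithm uses $O(d+\log|V|)$ samples. It assumes bounded in-degree, non-degenerate noise, and $q\rho$ below a constant. The greedy algorithm is exponentially far from this limit: for binary observations and large $d$, the reset probability it tolerates in the worst case is of order $\kappa^{1/4}$, where $\kappa$ is the entropy gap.
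\end{abstract}

\begin{IEEEkeywords}
Graph Learning, Non-Markov Processes, Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}
Influence graphs in social, neural and financial networks are usually learned one node at a time, by comparing the next value of a node with the present values of its candidate parents. This is the natural approach for a Markov process. This paper asks how far it can be taken when the distant past occasionally takes the place of the present.

We work in the past influence model (PIM) of Senthil and Chatterjee \cite{SC}. At each step, a hidden coin common to all nodes decides whether the process evolves from its present state or, with probability $r$, from its state $d$ steps ago. The guarantee in \cite{SC} is that the \textbf{PIMRecGreedy} algorithm recovers a bounded degree graph from $T=O(d^2+d\log|V|)$ samples when $r$ vanishes polynomially in $T$. The attraction of that algorithm is that it never looks more than one step back. Its authors observed that it also works in experiments with constant $r$, and left the analysis open.

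We show that the guarantee does not extend to any constant $r$, for this algorithm or for any other that uses only the same statistics. Resets can create an edge that is exactly as convincing as a real one: they make a line look like a ring. We then find the largest weight that such an edge can have, up to a constant factor and under the assumptions of Theorem~\ref{thm:rate}. It is exponentially small in $d$. Resets also create false edges of weight about $r^2$, however large $d$ is. These defeat the greedy algorithm, but a better one-step learner can remove them.

The learners covered by our lower bound include the greedy methods of \cite{SC,CRVS}, the memory-one case of \cite{BC}, the estimator of Katselis et al.\ \cite{KBS}, and first-order penalized likelihood \cite{HRW}. The recursive greedy scheme itself is due to Ray et al.\ \cite{RSS}. The PIM is a mixture transition distribution model in the sense of Raftery \cite{Raf}, who derived Yule--Walker equations for such models. Pandit et al.\ \cite{Pan} and Ost and Takahashi \cite{OT} learn sparse long-memory models by using many lags, so our lower bound does not apply to their methods.

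The closest negative results that we know concern faulty measurements. Subramanian et al.\ \cite{SLS} locate the spurious links that directed information produces when data streams are randomly delayed. Gong et al.\ \cite{Gong} study the loss of identifiability under subsampling. Here the delay is part of the dynamics, the obstruction applies to every function of the counts, and its size is matched by an algorithm. Our proofs borrow the backward tracing of opinions in the voter model \cite{HL}, ancestral lines with random time jumps \cite{KKL}, and the persistent random walk \cite{Gol}.

Section~\ref{sec:model} recalls the model and introduces a walk that describes the effect of resets. Section~\ref{sec:problem} defines one-step learners. Section~\ref{sec:results} states the theorems and the algorithm, and Section~\ref{sec:example} gives a numerical example. All proofs are in the Appendix.

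\section{The Network Model}\label{sec:model}
\subsection{Modeling}
There are $n=|V|$ nodes, and node $v$ shows a value $Y_v(t)\in[0,1]$ at time $t$. Throughout, $d\ge2$ and $p=1-r$. For each $t\ge d$, an independent coin sets $t^\circ=t$ with probability $p$ and $t^\circ=t-d$ with probability $r$. Given the past and the coin, the coordinates of $Y(t+1)$ are independent, and
\begin{equation}\label{eq:model}
\E[Y(t+1)\mid\text{past},t^\circ]=b+AY(t^\circ).
\end{equation}
The matrix $A$ is nonnegative with row sums at most $\rho<1$, and $y\mapsto b+Ay$ maps $[0,1]^n$ into itself. The neighborhood of $v$ is $\mathcal N_v=\{u\ne v:A_{vu}>0\}$, and $A_{vu}$ is the \emph{weight} of the edge $u\to v$. The model has \emph{noise level} $\eta$ if the variance of each $Y_v(t+1)$, given the past and the coin, is at least $\eta$.

In the notation of \cite{SC}, $Y_v=N_v/M_v$ and $A_{vu}=\alpha_va_{uv}$, with independent fluctuations $Z_v(t)$. We allow nodes with one parent, and nodes with none ($\alpha_v=0$), as a directed line requires.

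The model is \emph{binary} if $Y_v\in\{0,1\}$, which is the case $M_v\equiv1$ of \cite{SC}. A binary model is \emph{symmetric} if the spins $S=2Y-\mathbf1$ satisfy $\E[S(t+1)\mid\text{past},t^\circ]=AS(t^\circ)$. Equivalently, $S_v(t+1)$ copies $S_u(t^\circ)$ with probability $A_{vu}$, and is a fresh fair sign with the remaining probability. All our examples are of this kind.

The positive results allow any initial segment $Y(0),\dots,Y(d)$. The lower bounds allow any initial law that gives the all-ones segment positive probability. This includes the stationary law, and also $d$ reset-free steps from a uniform state.

\subsection{Tracing two states to the past}
Call $t^\circ$ the parent of time $t+1$. Trace the ancestors of $t+1$ and of $t$ in a stationary process until the two lines meet, always moving the line that is later in time. Each move uses a new coin. Let $x$ be the time of the first line minus that of the second. If $x>0$, it becomes $x-1$ or $x-d-1$. If $x<0$, it becomes $x+1$ or $x+d+1$. Read $x>0$ as ``position $x$, heading left'' and $x<0$ as ``position $x+d+1$, heading right''.

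This gives the \emph{gap walk}. It starts at $1$, heading left. In each turn it moves one unit along its heading with probability $p$, and otherwise reverses its heading without moving. It stops at $0$ or $d+1$. Let $N_L$ and $N_R$ count the turns begun heading left and right, and let $N=N_L+N_R$. Thus $t+1$ and $t$ are $N_L$ and $N_R$ generations below their last common ancestor. Counting moves and reversals gives
\begin{equation}\label{eq:exit}
N_L-N_R=1\ \text{ on exit at }0,\qquad N_L-N_R=1-d\ \text{ on exit at }d+1.
\end{equation}

The \emph{half-line walk} is the same walk without the barrier at $d+1$. Let $e_k(p)$ be the probability that it stops at turn $2k+1$. Then $e_0=p$, $e_1=pr^2$, $e_k\le p$ and $\sum_ke_k\le1$. For matrices $B$ and $\Sigma$, put
\begin{equation}\label{eq:Psi}
\Psi_\Sigma(B,p)=\sum_{k\ge0}e_k(p)\,B^{k+1}\Sigma\,(B^\top)^k .
\end{equation}

We write $\|X\|$ for the largest absolute entry of $X$, $\rn X$ for its largest absolute row sum, and $\off X$ for $X$ with its diagonal set to zero. Note that $\|FXG^\top\|\le\rn F\|X\|\rn G$.

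\section{The Learning Problem}\label{sec:problem}
The task is to find every $\mathcal N_v$ from $Y(0),\dots,Y(T-1)$. A \emph{one-step learner} is any function, possibly randomized, of $Y(0)$ and the tables
\[
\Phi_v(x,y)=\#\{0\le t\le T-2:\ Y(t)=x,\ Y_v(t+1)=y\},\qquad v\in V.
\]
There is no limit on its running time or on the size of its conditioning sets. In a binary model without resets these data are a sufficient statistic, so the restriction then costs nothing. A learner is \emph{consistent} on a model if its error probability tends to zero as $T\to\infty$.

The tables determine the sample covariance $\hat\Sigma$ of $Y(t)$ and the sample cross-covariance $\hat C$ of $Y(t+1)$ with $Y(t)$. They also determine the plug-in estimates of the stationary conditional mutual informations (in nats)
\[
I(u\to v\mid Q)=I\big(Y_v(t+1);Y_u(t)\mid Y_v(t),Y_Q(t)\big).
\]

\textbf{PIMRecGreedy} uses these estimates and a threshold. For each $v$ it works in passes. A pass sets $Q$ to the current estimate of $\mathcal N_v$, initially empty. It then keeps adding the node with the largest estimated $I(u\to v\mid Q)$ while that value exceeds the threshold. Only the last node added joins the estimate. The algorithm stops after a pass that adds nothing.

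As in \cite[Lemma~1]{SC}, a model has \emph{entropy gap} $\kappa\in(0,1]$ if its reset-free version satisfies $I(u\to v\mid Q)\ge\kappa$ whenever $u\in\mathcal N_v\setminus Q$.

\section{Limits on Recovering the Influence Graph}\label{sec:results}
The \emph{line} is the graph $0\to1\to\dots\to d$. The \emph{ring} is the line with the extra edge $d\to1$, so it is a $d$-cycle with a pendant node. Call two models \emph{inseparable} if they have the same stationary law of $(Y(t),Y_v(t+1))$ for every $v$, and there is a $\gamma_0>0$ such that, for every $T$, every one-step learner errs with probability at least $\gamma_0$ on one of them.

\begin{Theorem}\label{thm:ring}
Let $d\ge2$ and $r,\rho\in(0,1)$. Consider the symmetric binary model on the line with all weights $\rho$, lag $d$ and reset probability $r$.
\begin{itemize}
\item[(a)] It is inseparable from the reset-free symmetric binary model on the ring with weights
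\begin{equation}\label{eq:B}
B_{j,j-1}=\sum_{k=0}^{j-1}e_k(p)\rho^{2k+1}\quad(1\le j\le d),\qquad B_{1,d}=rp^d\rho^{d+1}.
\end{equation}
\item[(b)] If $\rho\le1/2$, it is also inseparable from a symmetric binary model on the ring with the same reset probability $r$, lag $2d$, and row sums at most $2/3$.
\end{itemize}
\end{Theorem}

By (a), telling the learner $d$ does not restore consistency. By (b), neither does telling it $r$. These models satisfy Assumption~1 and the spectral condition of \cite{SC}. The hypothesis of \cite{SC} that they drop is that $r$ vanishes.

The edge $d\to1$ is weak when $d$ is large. The next theorem shows that, under its assumptions, no example does better by more than a constant factor. Fix $\lambda\in[1/2,1)$, an integer $\Delta\ge2$, and $0<\eta\le(1-\lambda^2)/4$. For $\rho,q\in(0,\lambda]$, let $\cA$ be the set of nonnegative $n\times n$ matrices with row sums at most $\rho$ and at most $\Delta$ nonzero entries in each row. For $a\in(0,1)$, let $\cM$ be the class of models with $A\in\cA$, noise level $\eta$, lag $d$, reset probability $r\in[0,q]$, and all nonzero off-diagonal weights at least $a$. Put
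\[
\omega=\rho^{d+1}\min\{q,1/d\}.
\]

\begin{Theorem}\label{thm:rate}
There is a constant $K=K(\lambda,\eta,\Delta)$ such that the following hold for all $d\ge2$ and $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] If $a\le\omega/4$ and $n>d$, no one-step learner is consistent on every model in $\cM$.
\item[(b)] If $a\ge K\omega$ and $q\rho\le1/K$, then Algorithm~\ref{alg} recovers the graph of any model in $\cM$ with probability at least $1-\gamma$, provided that
\[
T\ge K\left(\frac da+\frac{\log(nd/\gamma)}{a^2}\right).
\]
It is a one-step learner, uses neither $r$ nor $d$, and runs in polynomial time for fixed $\lambda,\eta,\Delta$.
\item[(c)] If $q\rho\le1/K$, a one-step learner that is told both $r$ and $d$ achieves the guarantee in (b) for every $a$.
\end{itemize}
\end{Theorem}

The condition $q\rho\le1/K$ allows every $\rho\le\lambda$ when $q$ is a small constant, and every $q\le\lambda$ when $\rho$ is a small constant. For such fixed $q$ and $\rho$, one-step learning becomes possible at lag $d=(1+o(1))\log(1/a)/\log(1/\rho)$ as $a\to0$.

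Algorithm~\ref{alg} fits two moment equations. Walks that exit at $0$ contribute about $\Psi_\Sigma(A,p)$ to $\hat C$, and this term can be inverted once $p$ is known. The equal-time covariances help to find $p$, because they satisfy $\off\Sigma=\off(A\Sigma A^\top)$ at every reset probability. They say little about $p$ when $\off\Sigma$ is small. In that case, however, a wrong $p$ does little more than rescale the columns of $A$, which preserves the graph. Walks that exit at $d+1$ are left uncorrected, and they contribute $O(\omega)$.

\begin{algorithm}[h]
\caption{PIMMomentMatch}\label{alg}
\textbf{Input}: $\hat\Sigma$, $\hat C$, $\cA$, $q$, and tolerances $\epsilon_1,\epsilon_2,\epsilon_3$ (constant multiples of $a$, fixed in the proof)
\begin{algorithmic}[1]
\For{$p'$ in a grid of $[1-q,1]$ with mesh at most $\epsilon_1$}
\State $B\gets0$
\For{$i=1,\dots,\lceil\log_2(1/\epsilon_1)\rceil$}
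\State $B\gets\arg\min_{F\in\cA}\|p'(F-B)\hat\Sigma+\Psi_{\hat\Sigma}(B,p')-\hat C\|$
\EndFor
\If{$\|\Psi_{\hat\Sigma}(B,p')-\hat C\|\le\epsilon_2$ and $\|\off(B\hat\Sigma B^\top-\hat\Sigma)\|\le\epsilon_2$}
\State \Return $\{u\ne v:B_{vu}>\epsilon_3\}$ for each $v\in V$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The greedy algorithm makes no such correction. Its tolerance for large $d$ is of order $\kappa^{1/4}$.

\begin{Theorem}\label{thm:greedy}
Let $r,\rho\in(0,1)$.
\begin{itemize}
\item[(a)] There is a $d_0(r,\rho)$ with the following property. If $d\ge d_0$ and $r^4\le\eta^2(1-\rho)^2\kappa/64$, then \textbf{PIMRecGreedy} with threshold $\eta\kappa/8$ is consistent on every binary model with row sums at most $\rho$, noise level $\eta$ and entropy gap $\kappa$.
\item[(b)] Let $a=r^2\rho^3(1-\rho^2)/2$. There is a symmetric binary model on six nodes, with in-degree at most one, weights $a$ and $\rho$, and entropy gap $a^2/2=r^4\rho^6(1-\rho^2)^2/8$, for which the following holds at every lag $d\ge2$. Almost surely, for all large $T$, \textbf{PIMRecGreedy} returns a wrong graph for every threshold.
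\end{itemize}
\end{Theorem}

Part (b) also covers thresholds chosen by cross-validation. The weight $a$ at which the greedy algorithm fails does not depend on $d$, whereas the limit $\omega$ of Theorem~\ref{thm:rate} decays exponentially in $d$.

\section{A Numerical Example}\label{sec:example}
Take $d=2$, $\rho=0.8$ and $r=1/2$. By \eqref{eq:B}, the line $0\to1\to2$ is inseparable from the reset-free model with
\[
B_{1,0}=0.4,\qquad B_{2,1}=0.464,\qquad B_{1,2}=0.064 .
\]
Node $2$ influences nobody, yet it appears to influence its own parent.

The two processes do have different laws. The moment $\E[S_0(t)S_1(t)S_1(t+1)S_2(t+1)]$ equals $p\rho^2=0.32$ for the line and $B_{1,0}B_{2,1}=0.1856$ for the ring. It involves the next values of two nodes, so the tables do not record it. Our lower bounds concern one-step learners only.

\section{Conclusion}
For one-step learners that are not told both $r$ and $d$, the vanishing reset probability in \cite{SC} cannot be replaced by any constant unless weak edges are excluded. Under the assumptions of Theorem~\ref{thm:rate}, the edges to exclude are those of weight below about $\rho^{d+1}\min\{q,1/d\}$. We have not determined whether the condition $q\rho\le1/K$ can be removed, or what the limit is for learners that see the next values of several nodes jointly. The error constant $\gamma_0$ in Theorem~\ref{thm:ring} depends on the models, and we have not estimated it.

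\appendix
Lemma~\ref{lem:walk} expresses the lag-one covariance through the gap walk. Lemmas~\ref{lem:uniform} and~\ref{lem:tables} turn an equality of covariances into inseparability, which gives the lower bounds. Lemmas~\ref{lem:moments} and~\ref{lem:stable} give the upper bounds. The greedy algorithm is treated last.

\subsection{The gap walk}
\begin{Lemma}\label{lem:walk}
\begin{itemize}
\item[(a)] Let $R(0),\dots,R(d)$ be matrices, with $R(0)$ symmetric, such that
\begin{equation}\label{eq:YW}
\big\|R(g)-A\big(pR(g-1)+rR(d+1-g)^\top\big)\big\|\le\delta\qquad(1\le g\le d).
\end{equation}
Then $\|R(1)-\E[A^{N_L}R(0)(A^\top)^{N_R}]\|\le\delta/(1-\rho)$.
\item[(b)] If $r\le q$, then $\E[\rho^N;\text{ exit at }d+1]\le\omega/(1-\rho^2)$.
\item[(c)] If $d\ge d_0(r,\rho)$, then $\E[\rho^{N_L};N>1]\le r^2/(1-\rho)$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) Put $V_L(j)=R(j)$ and $V_R(j)=R(d+1-j)^\top$. For $1\le j\le d$, inequality \eqref{eq:YW} and its transpose say that, up to errors of norm at most $\delta$,
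\[
V_L(j)=A\big(pV_L(j-1)+rV_R(j)\big),\qquad V_R(j)=\big(pV_R(j+1)+rV_L(j)\big)A^\top .
\]
Also $V_L(0)=V_R(d+1)=R(0)$. Substitute repeatedly, starting from $V_L(1)$. The substitutions follow the gap walk. The error introduced after $i$ turns is at most $\rho^i\delta$, and the unfinished terms tend to zero.

(b) To exit at $d+1$, the walk must reverse in its first turn. For each $j=1,\dots,d$, it must then get from $j$, heading right, to its first visit to $j+1$. This takes one turn with probability $p$, and otherwise at least three turns. By the strong Markov property, the expectation is at most
\[
r\rho\,(p\rho+r\rho^3)^d\le\rho^{d+1}\,r\,e^{-r(1-\rho^2)d}\le\omega/(1-\rho^2).
\]

(c) Assume $r>0$. As $d\to\infty$, $N_L$ increases to the corresponding count for the half-line walk, which is almost surely infinite if that walk never stops. The half-line walk reverses in its first turn, and next at position $j\ge1$, with probability $r^2p^{j-1}$. On that event its count is at least $j$. By dominated convergence, the expectation tends to a limit that is at most $r^2\sum_{j\ge1}\rho^j<r^2/(1-\rho)$.
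\end{proof}

\subsection{The lower bounds}
\begin{Lemma}\label{lem:uniform}
Consider a stationary symmetric binary model in which each column of $A$ has at most one nonzero entry. Then, for $x\in\{\pm1\}^n$ and $y=\pm1$,
\[
\prob\big(S(t)=x,\ S_v(t+1)=y\big)=2^{-n-1}\Big(1+y\sum_uC_{vu}x_u\Big),\qquad C=\E\big[A^{N_L}(A^\top)^{N_R}\big].
\]
\end{Lemma}
\begin{proof}
Condition on all coins and all copying choices. Since the row sums are below one, every spin traces back to a fresh sign. The traces of two nodes from time $t$ pass through the same sequence of times, because the coin is common. They never merge, because no node has two children. Hence $S(t)$ is conditionally uniform. Moreover, $S_v(t+1)$ either equals one specified coordinate of $S(t)$ or is a fair sign independent of $S(t)$. Averaging gives the stated law with $C=\E[S(t+1)S(t)^\top]$.

The matrices $R(g)=\E[S(t+g)S(t)^\top]$ satisfy \eqref{eq:YW} with $\delta=0$, and $R(0)$ is the identity. Lemma~\ref{lem:walk}(a) gives the formula for $C$.
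\end{proof}

Equal limiting frequencies are not yet enough, since a learner might exploit the fluctuations or the arithmetic of the counts. We exclude this with the following consequence of the lattice local limit theorem \cite[\S22]{BR}. Let $X_1,X_2,\dots$ be i.i.d.\ integer vectors with finite variance, and let $x_0$ be a point of their support. Let $\mathcal L$ be the lattice generated by the support minus $x_0$, and let $\nu$ be its rank. For every $M$ there is a $c>0$ such that, for all large $k$,
\begin{equation}\label{eq:LLT}
\prob(X_1+\dots+X_k=z)\ge ck^{-\nu/2}\quad\text{if }z\in kx_0+\mathcal L\text{ and }|z-k\E X_1|\le M\sqrt k.
\end{equation}

\begin{Lemma}\label{lem:tables}
Let $\prob$ and $\prob'$ be the laws of two Markov chains of order $D+1$ on $\{0,1\}^n$, with all transition probabilities positive. Suppose that both give positive probability to $Y(0)=\dots=Y(D)=\mathbf1$, and that they have the same stationary law of $(Y(t),Y_v(t+1))$ for every $v$. Then the total variation distance between their laws of $(Y(0),(\Phi_v)_v)$ is bounded away from one, uniformly in $T$.
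\end{Lemma}
\begin{proof}
Write the tables as one integer vector $\Phi=\sum_{t=0}^{T-2}\varphi(Y(t),Y(t+1))$. Let $\mu$ be the common stationary mean of $\varphi$. Let $\ell$ be the linear functional that sums the entries of one fixed table, so that $\ell(\varphi)=1$.

Call $t$ a renewal if $Y(t-D)=\dots=Y(t)=\mathbf1$. Condition on $D$ being a renewal, which costs a constant factor under both laws. The increments $X_1,X_2,\dots$ of $\Phi$ between successive renewals are then i.i.d.\ with exponential tails. They have the same support under both laws, because every finite continuation is possible under both. Their means are $h\mu$ and $h'\mu$, where $h$ and $h'$ are the mean times between renewals. Take $x_0=\varphi(\mathbf1,\mathbf1)$, and define $\mathcal L$ and $\nu$ as above. Gaps of length $D+2$ and $D+3$ are both possible, so $\ell(\mathcal L)=\mathbb Z$.

Put $T'=T-1-D$. We claim that there is an integer $j=T'/h'-T'/h+O(1)$ with $jx_0\in\mathcal L$. If $h=h'$, take $j=0$. Otherwise, both $h\mu-x_0$ and $h'\mu-x_0$ lie in the real span of $\mathcal L$, and hence so does $x_0$. Since $x_0$ and $\mathcal L$ are integral, $j_0x_0\in\mathcal L$ for some integer $j_0\ge1$. Take a suitable multiple of $j_0$.

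For each integer $k$ with $|k-T'/h|\le\sqrt T$, let
\[
Z_k=\{z\in kx_0+\mathcal L:\ \ell(z)=T',\ |z-T'\mu|\le M\sqrt T\}.
\]
For a large constant $M$, we have $|Z_k|\ge cT^{(\nu-1)/2}$. Indeed, $kx_0+\mathcal L$ has a point within $O(1)$ of $kh\mu=T'\mu+O(\sqrt T)$. Adding a vector of $\mathcal L$ of length $O(\sqrt T)$ makes $\ell$ equal to $T'$. We may then add any vector of length at most $\sqrt T$ from $\mathcal L\cap\ker\ell$, a lattice of rank $\nu-1$.

Since $(k+j)x_0+\mathcal L=kx_0+\mathcal L$ and $(k+j)h'\mu=T'\mu+O(\sqrt T)$, inequality \eqref{eq:LLT} gives, for large $T$ and $z\in Z_k$,
\[
\min\{\prob(X_1+\dots+X_k=z),\ \prob'(X_1+\dots+X_{k+j}=z)\}\ge cT^{-\nu/2}.
\]
For fixed $z$, these events are disjoint for different $k$, and each implies $\Phi=Dx_0+z$. Summing over $k$ and $z$ gives
\[
\sum_w\min\{\prob(\Phi=w),\prob'(\Phi=w)\}\ge c'\sqrt T\cdot T^{(\nu-1)/2}\cdot T^{-\nu/2}=c'.
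\]
For the finitely many remaining $T$, the all-ones trajectory has positive probability under both laws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Every node of the line and of the ring has at most one child, and the two graphs differ. By Lemma~\ref{lem:uniform} and Lemma~\ref{lem:tables} (with $D=2d$), it suffices to match the matrices $C$. For any learner, the two error probabilities then sum to at least one minus the total variation distance.

(a) For the line, $A^{d+1}=0$. By \eqref{eq:exit}, an exit at $0$ with $N_R=k$ contributes $A^{k+1}(A^\top)^k$. This matrix has the entry $\rho^{2k+1}$ at $(j,j-1)$ for $k<j\le d$, and is zero elsewhere. For $k<d$, such an exit has probability $e_k(p)$, because reaching $d+1$ requires $N_R\ge d$.

An exit at $d+1$ contributes zero unless $(N_L,N_R)=(1,d)$. This means one reversal followed by $d$ moves, and has probability $rp^d$. The only nonzero entry of $A(A^\top)^d$ is $\rho^{d+1}$, at $(1,d)$.

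Thus $C=B$ for the line. The rows of $B$ sum to at most $\rho$, since $\sum_ke_k\le1$ and $p+rp^d\le1$. So $B$ defines a valid reset-free model, whose matrix $C$ is $B$ itself.

(b) Give each ring edge $e$ a weight $w_e\in[0,B_e/p]$. Since $e_k\le p$ and $\rho\le1/2$, the row sums are at most $\max\{\rho/(1-\rho^2),\rho+\rho^3\}\le2/3$. Let $C(w)$ be the matrix of Lemma~\ref{lem:uniform} for lag $2d$ and reset probability $r$. It is continuous in $w$.

Each ring edge increases the node label by one modulo $d$, and $N_L-N_R\equiv1\pmod d$ by \eqref{eq:exit} with lag $2d$. So $C(w)_{vu}\ne0$ forces $v\equiv u+1\pmod d$. It also forces $v\ne0$, since $N_L\ge1$. Hence $C(w)$ is supported on the ring edges.

If $w_e=B_e/p$, then $C(w)_e\ge pw_e=B_e$. If $w_e=0$, then $C(w)_e=0$, as the following cases show.
\begin{itemize}
\item If $e$ is $0\to1$, then node $0$ is isolated.
\item If $e$ is $j-1\to j$ with $j\ge2$, then node $j$ has no parent.
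\item If $e$ is $d\to1$, then only the line remains. Exits at $0$ contribute only to line edges. Exits at $2d+1$ have $N_R\ge2d>d$ and contribute zero.
\end{itemize}
The Poincar\'e--Miranda theorem says that a continuous map on a box has a zero if each coordinate is nonpositive on the corresponding lower face and nonnegative on the upper face. It gives $w$ with $C(w)=B$. Every $w_e$ is positive, because every $B_e$ is.
\end{proof}

In these models we may take $\mu_v\equiv0$ in the notation of \cite{SC}, which makes its spectral condition trivial. Its Assumption~1 holds because $S(t)$ is uniform: without resets, revealing a parent $u$ changes the conditional mean of $S_v(t+1)$ by $\pm A_{vu}$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Use Theorem~\ref{thm:ring}(a) with $r=\min\{q,1/d\}$. Adding isolated nodes does not affect its proof. Since $p^d\ge(1-1/d)^d\ge1/4$, all weights in both models are at least $rp^d\rho^{d+1}\ge\omega/4\ge a$. The in-degrees are at most $2$, the row sums are at most $\rho$, and the conditional variances are at least $(1-\rho^2)/4$. So both models belong to $\cM$.
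\end{proof}

\subsection{The upper bounds}
In this subsection, constants in $\lesssim$ and $O(\cdot)$ depend only on $\lambda,\eta,\Delta$. We put $s=q\rho$, which is assumed to be below a small constant of the same kind. Call a symmetric matrix $\Sigma$ \emph{admissible} for $A$ if
\[
\Sigma\ge0\text{ entrywise},\qquad\Sigma\succeq\eta I,\qquad\|\Sigma\|\le(1-\lambda^2)^{-1},\qquad\off(A\Sigma A^\top)=\off\Sigma.
\]
Let $m\in[0,1]^n$ be the fixed point of $y\mapsto b+Ay$, and put $U(t)=Y(t)-m$.

\begin{Lemma}\label{lem:moments}
Let $T\ge2d+2$ and $\delta=d/T+\sqrt{\log(nd/\gamma)/T}$. For any model in $\cM$, with probability at least $1-\gamma$ there is an admissible $\Sigma$ such that
\[
\|\hat\Sigma-\Sigma\|\lesssim\delta,\qquad\big\|\hat C-\E[A^{N_L}\Sigma(A^\top)^{N_R}]\big\|\lesssim\delta,\qquad\|\hat C-\Psi_\Sigma(A,p)\|\lesssim\delta+\omega .
\]
The expectation is over the gap walk only.
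\end{Lemma}
\begin{proof}
Given the past up to time $t\ge d$, the means of $U(t+1)$ and $U(t+1)U(t+1)^\top$ are
\[
A\big(pU(t)+rU(t-d)\big)\quad\text{and}\quad A\big(pU(t)U(t)^\top+rU(t-d)U(t-d)^\top\big)A^\top+D_t ,
\]
where $D_t$ is diagonal with entries in $[\eta,1]$. Let $\bar U$, $\bar D$ and $R(g)$ be the averages of $U(t)$, $D_t$ and $U(t)U(t-g)^\top$ over $d\le t\le T-2$.

Apply the Azuma--Hoeffding inequality to the entries of $U(t+1)$ and of $U(t+1)U(t+1-g)^\top$, $0\le g\le d$, each centered by its conditional mean. These are $O(n^2d)$ bounded martingale difference sequences. Shifting an averaging window by at most $d+1$ changes an average by $O(d/T)$. So with probability at least $1-\gamma$, inequality \eqref{eq:YW} holds with $O(\delta)$ on the right, and
\[
\|\bar U-A\bar U\|\lesssim\delta,\qquad\|R(0)-AR(0)A^\top-\bar D\|\lesssim\delta .
\]

The matrix $\Sigma=\sum_{k\ge0}A^k\bar D(A^\top)^k$ is admissible. Since $\rho\le\lambda$, we get $\|\bar U\|\lesssim\delta$ and $\|R(0)-\Sigma\|\lesssim\delta$. Hence $\hat\Sigma=R(0)+O(\delta)$ and $\hat C=R(1)+O(\delta)$. Together with Lemma~\ref{lem:walk}(a), this gives the first two bounds.

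For the third, run the gap walk and the half-line walk with the same coins. Their contributions agree unless the gap walk exits at $d+1$. In that case each contribution has norm at most $\rho^N\|\Sigma\|$, counting a walk that never stops as zero. Apply Lemma~\ref{lem:walk}(b).
\end{proof}

We need one standard observation. If $H\succeq\eta I$ and a row vector $x$ has at most $2\Delta$ nonzero entries, then $\eta\|x\|_1^2/(2\Delta)\le xHx^\top\le\|x\|_1\|xH\|$. Therefore
\begin{equation}\label{eq:RE}
\rn X\lesssim\|XH\|\quad\text{if each row of $X$ has at most $2\Delta$ nonzero entries.}
\end{equation}

The next lemma is the main step. The moment equations need not determine $A$ or $p$, but they determine $A$ up to a scaling of its columns.

\begin{Lemma}\label{lem:stable}
Let $A,B\in\cA$, $p,p'\in[1-q,1]$ and $\epsilon\le1$, and let $\Sigma$ be admissible for $A$. Suppose that
\[
\|\Psi_\Sigma(B,p')-\Psi_\Sigma(A,p)\|\le\epsilon,\qquad\|\off(B\Sigma B^\top-\Sigma)\|\le\epsilon .
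\]
Then there is a diagonal matrix $\Lambda$ with $1\lesssim\Lambda_{uu}\lesssim1$ and $\rn{B-A\Lambda}\lesssim\epsilon$.
\end{Lemma}
\begin{proof}
Put $\tau=p/p'$, $\theta=|\tau-1|$ and $\sigma=\|\off\Sigma\|$. Then $|p-p'|\le\theta\lesssim1$ and $1\lesssim\tau\lesssim1$. Let $u_k=e_k(p)/p$ and $u_k'=e_k(p')/p'$, so that $u_0=u_0'=1$.

For $k\ge1$, stopping at turn $2k+1$ requires a reversal first and a move last. In between, it requires an event that depends on $2k-1$ coins and needs at least one reversal. The probability of that event is at most $\min\{1,(2k-1)r\}$, and its derivative in $r$ is at most $2k-1$ in absolute value. Since $u_k$ is $r$ times this probability,
\begin{equation}\label{eq:u}
0\le u_k,u_k'\le q,\qquad|u_k-u_k'|\le4kq\theta\qquad(k\ge1).
\end{equation}

Define
\[
P_k=A^k\Sigma(A^\top)^k,\quad P_k'=B^k\Sigma(B^\top)^k,\quad H=\sum_ku_kP_k,\quad H'=\sum_ku_k'P_k'.
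\]
Then $H,H'\succeq\eta I$ and $\|H\|,\|H'\|\lesssim1$. The first hypothesis says that $BH'=\tau AH+O(\epsilon)$. So by \eqref{eq:RE}, for every diagonal $\Lambda$,
\begin{equation}\label{eq:star}
\rn{B-A\Lambda}\lesssim\rho\,\|\tau H-\Lambda H'\|+\epsilon .
\end{equation}

\emph{Step 1: a crude bound.} Telescoping gives $\|P_k'-P_k\|\lesssim k\rho^{2k-1}\rn{B-A}$. With \eqref{eq:u}, this gives $\|H-H'\|\lesssim s(\theta+\rn{B-A})$. Take $\Lambda=I$ in \eqref{eq:star} and absorb the term $s\rn{B-A}$. We obtain
\begin{equation}\label{eq:crude}
\rn{B-A}\lesssim\theta+\epsilon,\qquad\|H-H'\|\lesssim s(\theta+\epsilon).
\end{equation}

\emph{Step 2: rescaling the columns.} From now on let $\Lambda_{uu}=\tau H_{uu}/H'_{uu}$. Then $1\lesssim\Lambda_{uu}\lesssim1$, and \eqref{eq:crude} gives
\begin{equation}\label{eq:Lam}
\|\Lambda-\tau I\|\lesssim s(\theta+\epsilon),\qquad\|\Lambda-I\|\lesssim\theta+\epsilon.
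\end{equation}
Put $E=B-A\Lambda$ and $\zeta=\theta\sigma+\epsilon+\rn E$. Note that $(\theta+\epsilon)(\sigma+\epsilon)\lesssim\zeta$.

Let $F\in\{A,B\}$ and $v\ne w$. Nonnegativity gives $\eta(FF^\top)_{vw}\le(F\Sigma F^\top)_{vw}\le\sigma+\epsilon$. Splitting any matrix $X$ into its off-diagonal and diagonal parts, we get
\begin{equation}\label{eq:off}
\|\off(FXF^\top)\|\le\lambda^2\|\off X\|+(\sigma+\epsilon)\|X\|/\eta .
\end{equation}
Since $\|P_k\|\lesssim\lambda^{2k}$, iterating \eqref{eq:off} gives $\|\off P_k\|\lesssim(k+1)\lambda^{2k}(\sigma+\epsilon)$. In particular, $\|\off H\|\lesssim\sigma+\epsilon$.

Next, we have the identity
\[
P_{k+1}'-P_{k+1}=B(P_k'-P_k)B^\top+A(\Lambda P_k\Lambda-P_k)A^\top+EP_kB^\top+A\Lambda P_kE^\top .
\]
Apply \eqref{eq:off} to the first two terms. By \eqref{eq:crude}, $\|P_k'-P_k\|\lesssim k\lambda^{2k}(\theta+\epsilon)$. By \eqref{eq:Lam}, each entry of $\Lambda P_k\Lambda-P_k$ is $O(\theta+\epsilon)$ times the same entry of $P_k$. The last two terms are $O(\lambda^{2k}\rn E)$. So $x_k=\|\off(P_k'-P_k)\|$ satisfies
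\[
x_0=0,\qquad x_{k+1}\le\lambda^2x_k+O\big((k+1)\lambda^{2k}\zeta\big),
\]
and hence $\sum_kx_k\lesssim\zeta$. By \eqref{eq:u},
\[
\|\off(H-H')\|\le\sum_{k\ge1}\big(4kq\theta\|\off P_k\|+qx_k\big)\lesssim q\zeta .
\]

The matrix $\tau H-\Lambda H'=(\tau I-\Lambda)H+\Lambda(H-H')$ has zero diagonal, by the choice of $\Lambda$. Its norm is therefore $O(s\zeta+q\zeta)$. Now \eqref{eq:star} gives $\rn E\lesssim s\zeta+\epsilon$. Absorbing $s\rn E$, we get
\begin{equation}\label{eq:E}
\rn E\lesssim s\,\theta\sigma+\epsilon .
\end{equation}

\emph{Step 3: the product $\theta\sigma$ is small.} We may assume $\sigma>0$. Choose $v\ne w$ with $(A\Sigma A^\top)_{vw}=\Sigma_{vw}=\sigma$. This entry is a sum of nonnegative terms $A_{vi}\Sigma_{ij}A_{wj}$. Replacing $A$ by $A\Lambda$ multiplies each term by $\tau^2+O(s(\theta+\epsilon))$. Thus
\[
(B\Sigma B^\top)_{vw}=\tau^2\sigma+O\big(s(\theta+\epsilon)\sigma+\rn E\big).
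\]
The left side is within $\epsilon$ of $\sigma$, and $|\tau^2-1|\ge\theta$. With \eqref{eq:E}, this gives $\theta\sigma\lesssim s\theta\sigma+\epsilon$. So $\theta\sigma\lesssim\epsilon$, and \eqref{eq:E} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b) and (c)]
We will take $\epsilon_1$ to be a small constant times $a$. For large $K$, the hypotheses of (b) then give $\delta+\omega\le\epsilon_1$. Work on the event of Lemma~\ref{lem:moments}. Replacing $\hat\Sigma$ by $\Sigma$ and $\hat C$ by $\Psi_\Sigma(A,p)$ changes each norm in Algorithm~\ref{alg} by $O(\epsilon_1)$. By \eqref{eq:u} and telescoping, $\Psi_\Sigma(B,p')$ is $O(1)$-Lipschitz in $p'$, and in $B$ with respect to $\rn\cdot$.

First, some grid point passes the test. Take $|p'-p|\le\epsilon_1$ and put $W(B)=\Psi_\Sigma(B,p')-p'B\Sigma$. Since $e_k(p')\le q$ for $k\ge1$, we have $\|W(B)-W(A)\|\lesssim s\rn{B-A}$. The objective in line~4 equals
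\[
\|p'(F-A)\Sigma+W(B)-W(A)\|+O(\epsilon_1).
\]
Compare its minimizer $F$ with the candidate $A$ and use \eqref{eq:RE}. For small $s$, this gives $\rn{F-A}\le\frac12\rn{B-A}+O(\epsilon_1)$. So $\rn{B-A}\lesssim\epsilon_1$ after the inner loop. Both norms in the test are then at most $K_2\epsilon_1$ for a constant $K_2$. Set $\epsilon_2=K_2\epsilon_1$.

Second, every pair $(B,p')$ that passes the test gives the right graph. It satisfies Lemma~\ref{lem:stable} with $\epsilon=O(\epsilon_1)$. So $\|B-A\Lambda\|\le K_3\epsilon_1$ and $\Lambda_{uu}\ge1/K_3$ for a constant $K_3$. Set $\epsilon_1=a/(3K_3^2)$ and $\epsilon_3=K_3\epsilon_1$, taking $K_3$ large enough that $\epsilon\le1$. Then $B_{vu}\le\epsilon_3$ when $A_{vu}=0$, and $B_{vu}\ge2\epsilon_3$ when $A_{vu}\ge a$.

Line~4 separates over rows and takes $O(n^\Delta)$ linear programs for each row. The series \eqref{eq:Psi} can be cut after $O(\log(1/\epsilon_1))$ terms at a further error of $O(\epsilon_1)$, and its coefficients come from dynamic programming over the walk. This proves (b).

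For (c), take $p'=p$, omit the test, and replace $\Psi_\Sigma(B,p)$ by $\E[B^{N_L}\Sigma(B^\top)^{N_R}]$. The second bound of Lemma~\ref{lem:moments} has no term $\omega$. The Lipschitz constant of $W$ is $O(q\sum_{k\ge2}k\rho^{k-1})=O(s)$, because $\prob(N>1)\le q$. The same iteration gives $\rn{B-A}\lesssim\epsilon_1$, and thresholding recovers the graph.
\end{proof}

\subsection{The greedy algorithm}
A binary model with noise level $\eta>0$ is a finite Markov chain of order $d+1$ with positive transition probabilities. So all plug-in estimates converge almost surely to their stationary values. Given the coins, a stationary $Y(t)$ arises from arbitrarily many steps of the reset-free chain. It therefore has the stationary law $\pi$ of that chain, and it is independent of the coins.

Fix $v,u,Q$. Let $f=\prob(Y_v(t+1)=1\mid Y(t))$, and let $\Pi$ be the orthogonal projection $\E[\,\cdot\mid Y_v,Y_Q,Y_u]-\E[\,\cdot\mid Y_v,Y_Q]$ on $L^2(\pi)$. The Kullback--Leibler divergence of $\mathrm{Ber}(x)$ from $\mathrm{Ber}(y)$ lies between $2(x-y)^2$ and $(x-y)^2/(y(1-y))$. All conditional probabilities here lie in the interval $\{y:y(1-y)\ge\eta\}$. Hence
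\begin{equation}\label{eq:CMI}
2\|\Pi f\|_2^2\le I(u\to v\mid Q)\le\|\Pi f\|_2^2/\eta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
(a) Let $t^*$ be the last common ancestor of $t$ and $t+1$. Given the coins, $Y(t)$ and $Y(t^*)$, the mean of $U(t+1)$ is $A^{N_L}U(t^*)$. Let $f_0=m_v+(AU(t))_v$ be the reset-free version of $f$. Separating the event $N=1$ gives $f=m_v+p(f_0-m_v)+\psi$, where by Lemma~\ref{lem:walk}(c)
\[
|\psi|\le\E[\rho^{N_L};N>1]\le r^2/(1-\rho)\le\eta\sqrt\kappa/8 .
\]
Note that $\eta\le1/4$, so the hypothesis on $r$ gives $p\ge1/2$.

If $u\in\mathcal N_v\setminus Q$, then \eqref{eq:CMI} for the reset-free chain gives $\|\Pi f_0\|_2\ge\sqrt{\eta\kappa}$. So $\|\Pi f\|_2\ge\frac7{16}\sqrt{\eta\kappa}$, and $I(u\to v\mid Q)>\eta\kappa/4$. If $\mathcal N_v\subseteq Q$, then $\Pi f_0=0$, and $I(u\to v\mid Q)\le\eta\kappa/64$.

For large $T$, the threshold $\eta\kappa/8$ separates these two cases, and the argument of \cite{RSS} applies. A pass ends exactly when $Q$ first contains $\mathcal N_v$, so the last node it adds is a neighbor. Each pass therefore finds a new neighbor until none remain.

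(b) Give the edges $1\to2$, $1\to3$ and $3\to4$ weight $\rho$, and give $5\to6$ weight $a$. Tracing spins back shows that, under $\pi$, the pair $(S_2,S_3)$ and the other four spins are mutually independent, and $\E S_2S_3=\rho^2$.

Without resets, \eqref{eq:CMI} gives $I(u\to v\mid Q)\ge\frac12A_{vu}^2\,\E\operatorname{Var}(S_u\mid\text{all other spins})$ for each edge $u\to v$ with $u\notin Q$. This variance is $1$ for $u=1,5$, and $1-\rho^4$ for $u=3$. Since $a\le\rho(1-\rho^2)$, the model has entropy gap $a^2/2$.

Now allow resets. The spin $S_6(t)$ can copy only $S_5(t-1)$ or $S_5(t-1-d)$. As $d\ge2$, the spin $S_5(t-d)$ is independent of $S(t)$, and $\E[S_6(t+1)\mid S(t)]=paS_5(t)$. The upper bound on the Bernoulli divergence, with $y=1/2$, gives
\begin{equation}\label{eq:true}
I(5\to6\mid Q)\le p^2a^2\quad\text{for every }Q.
\end{equation}

Next apply Lemma~\ref{lem:walk}(a) to $C=\E[S(t+1)S(t)^\top]$. Row $4$ of $A^k$ vanishes for $k>2$, and rows $2$ and $3$ vanish for $k>1$. By \eqref{eq:exit}, only $(N_L,N_R)=(1,0)$ and $(2,1)$ contribute to $C_{42}$ and $C_{43}$. These have probabilities $p$ and $pr^2$, so
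\[
C_{42}=p\rho^3+pr^2\rho^3,\qquad C_{43}=p\rho+pr^2\rho^3 .
\]
Take $v=4$, $u=2$ and $Q=\{3\}$. The function $g=S_2-\rho^2S_3$ lies in the range of $\Pi$ and has norm at most one. Also
\[
\E[fg]=\tfrac12(C_{42}-\rho^2C_{43})=\tfrac12pr^2\rho^3(1-\rho^2)=pa.
\]
By \eqref{eq:CMI},
\begin{equation}\label{eq:false}
I(2\to4\mid\{3\})\ge2p^2a^2 .
\end{equation}

To return $\mathcal N_6=\{5\}$, the threshold must be below the estimate of $I(5\to6\mid Q)$ for some $Q$. To return $\mathcal N_4=\{3\}$, the last pass for node $4$ must start from $\{3\}$ and add nothing. The threshold must then be at least the estimate of $I(2\to4\mid\{3\})$. By \eqref{eq:true} and \eqref{eq:false}, almost surely these two requirements are incompatible for all large $T$.
\end{proof}

\end{document}
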